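# The convergence curves of the conjugate gradient method for a prescribed spectrum

Claude

*Autonomous unpublished manuscript*

SUMMARY

Bouyouli, Meurant, Smoch and Sadok [4] gave an exact expression for the ratio of two successive $A$-norms of the error in the conjugate gradient method. We study which values the first $m$ of these ratios can take together when the symmetric positive definite matrix is fixed and the initial residual varies. For every spectrum, a formula involving only the eigenvalues gives the multiplicative distance from a given sequence to the set of convergence curves, within a factor $2(m+1)^4$. Up to larger factors, which depend on the separation of the eigenvalues, the only constraint is that the product of any $s$ ratios does not exceed the worst-case reduction in $s$ steps. This majorization law becomes an exact characterization of the continuous limiting curves when the separation is not too small and the worst-case curve has a continuous limit.

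KEY WORDS: conjugate gradient algorithm, prescribed eigenvalues, convergence curves, Krylov matrices, majorization.

## 1. Introduction

Since the work of Hestenes and Stiefel [10], the conjugate gradient (CG) method has been the standard iteration for a system

$$Ax=b,\qquad A\in\mathbb R^{N\times N},\quad b\in\mathbb R^N,$$

with a symmetric positive definite (SPD) matrix. Let $x_k$ be the iterates, $\epsilon_k=x-x_k$ the errors and $r_k=A\epsilon_k$ the residuals. If $\pi_k$ denotes the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$, then

$$\|\epsilon_k\|_A=\min_{p\in\pi_k}\|p(A)\epsilon_0\|_A. \tag{1}$$

The main result of Bouyouli, Meurant, Smoch and Sadok [4, Theorem 6] is the identity

$$\frac{\|\epsilon_k\|_A^2}{\|\epsilon_{k-1}\|_A^2}=1-\frac{\det(\widehat T_k)}{\det(T_k)}. \tag{2}$$

Here $T_k$ is the Lanczos matrix, and $\widehat T_k$ is the inverse of the compression of $A^{-1}$ to the same Krylov subspace. Both matrices depend on $r_0$. In terms of $A$ alone, it is deduced in [4] that (2) is at most $1-1/\kappa$, where $\kappa$ is the condition number, and it is noted there that such bounds are not optimal. Our aim is to determine the joint range of the ratios (2) for a given matrix.

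For GMRES, every nonincreasing residual curve is compatible with every nonzero spectrum [9]. For CG, the residual norms and strictly decreasing error norms can be prescribed [10, 15], but the eigenvalues are then an output of the construction. For given eigenvalues, Greenbaum [8] found the largest value $W_s$ of $\|\epsilon_s\|_A/\|\epsilon_0\|_A$, for one $s$ at a time. Van der Sluis and van der Vorst [17] bounded later ratios with the help of the Ritz values. Beckermann and Kuijlaars obtained the asymptotics of $W_s$ [2] and asymptotic estimates for special right-hand sides [3]. We know of no earlier description of the set of all curves for a given spectrum.

We give two such descriptions for the first $m$ steps, where $m$ is smaller than the number $n$ of distinct eigenvalues. Theorem 1 holds for every SPD matrix. It compares the curve with Greenbaum's values for consecutive parts of a list of eigenvalues, and it is accurate within a factor $2(m+1)^4$, whatever the dimension and the spectrum. Theorem 2 gives a related condition under which a curve is attained exactly.

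The second description, Theorem 4, needs no list. Its condition is that

$$\text{the product of any } s \text{ ratios is at most } W_s,\qquad s=1,\dots,m.$$

This is necessary up to a factor $\Gamma^{C}$ in the curve and sufficient up to a factor $\Gamma^{C\log n}$. Here $C$ is an absolute constant, and $\Gamma$ is the largest eigenvalue divided by the smallest gap in the set formed by the eigenvalues and $0$. If $\log\Gamma=o(n/\log n)$ and the scaled worst-case curve has a continuous limit, the condition characterizes the continuous limiting curves exactly (Corollary 1). On that scale, the spectrum restricts the distribution of the convergence rates but not their order.

Section 2 expresses the errors through subsets of the spectrum. Section 3 constructs the orderings of the eigenvalues that we need. The main results are stated and proved in section 4. Arithmetic is exact throughout, and $C$ stands for positive absolute constants whose values may change from one occurrence to the next.

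## 2. The conjugate gradient method and subsets of the spectrum

This section fixes the notation and collects some formulas for the error. Let $\Lambda$ be the set of the $n\ge2$ distinct eigenvalues of $A$. Let $w_\lambda$ be the squared $A$-norm of the component of $\epsilon_0$ in the eigenspace of $\lambda$. Every family of nonnegative weights arises from some $r_0$, and (1) becomes

$$E_k:=\|\epsilon_k\|_A^2=\min_{p\in\pi_k}\|p\|_w^2,\qquad \|p\|_w^2=\sum_{\lambda\in\Lambda}w_\lambda p(\lambda)^2.$$

We write $\Lambda_0$ for the support of $w$ and $n_0=|\Lambda_0|$. Thus $E_k>0$ if and only if $k<n_0$.

For $X\subset\Lambda$ put $Q_X(t)=\prod_{\mu\in X}(1-t/\mu)$. If $X$ is not empty, define

$$\ell_\lambda^X=\frac1{Q_{X\setminus\{\lambda\}}(\lambda)}\quad(\lambda\in X),\qquad \omega(X)=\Big(\sum_{\lambda\in X}|\ell^X_\lambda|\Big)^{-1}.$$

Lagrange interpolation gives

$$p(0)=\sum_{\lambda\in X}\ell_\lambda^X\,p(\lambda)\qquad\text{if }\deg p<|X|, \tag{3}$$

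and the definition gives

$$\ell_\lambda^{X\setminus S}=\ell_\lambda^X\,Q_S(\lambda)\qquad\text{if } S\subset X,\ \lambda\in X\setminus S. \tag{4}$$

Greenbaum's theorem [8] (see also [6, section 2]) states that, for $0\le s<n$,

$$W_s:=\max_{r_0\ne0}\frac{\|\epsilon_s\|_A}{\|\epsilon_0\|_A}=\min_{p\in\pi_s}\max_{\lambda\in\Lambda}|p(\lambda)|=\max_{|X|=s+1}\omega(X). \tag{5}$$

To subsets $S$ and $X$ of $\Lambda_0$ we attach the quantities

$$U(S)=\|Q_S\|_w^2,\qquad V(X)=\sum_{\lambda\in X}\frac{(\ell_\lambda^X)^2}{w_\lambda},\qquad Y(X)=\sum_{\lambda\in X}\frac1{w_\lambda\prod_{\mu\in X\setminus\{\lambda\}}(\lambda-\mu)^2}.$$

The first two bound the error from above and from below.

**Lemma 1.** *Let $S,X\subset\Lambda_0$ with $X\ne\emptyset$. Then $E_{|S|}\le U(S)$ and $E_{|X|-1}\ge1/V(X)$. If $S\subsetneq X$, then $\omega(X\setminus S)^{-2}\le U(S)V(X)$.*

*Proof.* The first inequality holds because $Q_S\in\pi_{|S|}$. The second follows from (3) and the Cauchy–Schwarz inequality. For the third, sum the absolute values in (4) over $\lambda\in X\setminus S$ and use the Cauchy–Schwarz inequality again. ■

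Let $K_k=[r_0,Ar_0,\dots,A^{k-1}r_0]$. For $S\subset\Lambda_0$ put

$$\lambda_S=\prod_{\lambda\in S}\lambda,\qquad v(S)=\prod_{\lambda\in S}w_\lambda\prod_{\lambda,\mu\in S,\ \lambda<\mu}(\lambda-\mu)^2.$$

By the Cauchy–Binet formula,

$$Z_k^{(s)}:=\det(K_k^TA^{s-1}K_k)=\sum_{|S|=k}v(S)\lambda_S^s,\qquad s=0,1,2,$$

with $Z_0^{(s)}=1$. In this notation, Theorem 1 of [4] and identity (2), in the form [4, equation (17)], read

$$E_k=\frac{Z_{k+1}^{(0)}}{Z_k^{(2)}}\quad(0\le k<n_0),\qquad 1-\frac{E_k}{E_{k-1}}=\frac{(Z_k^{(1)})^2}{Z_k^{(0)}Z_k^{(2)}}\quad(1\le k\le n_0). \tag{6}$$

Since $E_k/E_{k-1}\le1-1/\kappa$, we have

$$Z_k^{(0)}Z_k^{(2)}\le\kappa\,(Z_k^{(1)})^2,\qquad 0\le k\le n_0. \tag{7}$$

The next identities are of a type familiar from volume sampling [1, 7].

**Lemma 2.** *For $0\le k<n_0$, with all sums taken over subsets of $\Lambda_0$,*

$$\sum_{|S|=k}v(S)\lambda_S^2\,U(S)=(k+1)Z^{(0)}_{k+1},$$

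$$\sum_{|X|=k+1}v(X)V(X)=(n_0-k)Z_k^{(2)},\qquad \sum_{|X|=k+1}v(X)Y(X)=(n_0-k)Z_k^{(0)}.$$

*Proof.* If $X=S\cup\{\lambda\}$ with $\lambda\notin S$, then

$$v(X)=v(S)\,w_\lambda\prod_{\mu\in S}(\lambda-\mu)^2=v(S)\,\lambda_S^2\,w_\lambda Q_S(\lambda)^2.$$

The three left-hand sides are therefore the sums, over all such pairs $(S,X)$, of $v(X)$, of $v(S)\lambda_S^2$ and of $v(S)$ respectively. Each $X$ belongs to $k+1$ pairs and each $S$ to $n_0-k$ pairs. ■

## 3. Orderings of the eigenvalues

A *list* is a finite sequence $\mu_0,\mu_1,\dots$ of distinct eigenvalues. For a given list we always write

$$S_k=\{\mu_0,\dots,\mu_{k-1}\},\qquad \omega_{kj}=\omega(\{\mu_k,\dots,\mu_j\})\quad(k\le j).$$

In particular $S_0=\emptyset$ and $\omega_{kk}=1$. We first construct lists adapted to an initial residual, and then lists adapted to the worst-case values.

### 3.1. Lists associated with an initial residual

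Let $H$ be the column space of a real $n_0\times k$ matrix $F$ of rank $k$. Its *determinantal measure* gives a set $S$ of $k$ rows the probability $\det(F_S)^2/\det(F^TF)$. Lyons [13, Theorem 6.2] proved that this measure increases stochastically with $H$. Equivalently, by Strassen's theorem, if $H\subset H'$ there are random sets $S\subset S'$ whose laws are the measures of $H$ and $H'$.

**Lemma 3.** *Let $m<n_0$ and $s\in\{0,1\}$. There is a random list $\mu_0,\dots,\mu_m$ in $\Lambda_0$ such that*

$$\mathbb P(S_k=S)=\frac{v(S)\lambda_S^s}{Z_k^{(s)}}\qquad\text{for } S\subset\Lambda_0,\ |S|=k,\ 0\le k\le m+1.$$

*Proof.* The stated law is the determinantal measure of the matrix with entries $(w_\lambda\lambda^s)^{1/2}\lambda^i$, where $\lambda\in\Lambda_0$ and $0\le i<k$. The column spaces increase with $k$. Use the couplings of consecutive laws as the transitions of a Markov chain $S_0\subset\dots\subset S_{m+1}$, and let $\mu_k$ be the element of $S_{k+1}\setminus S_k$. ■

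### 3.2. Lists associated with the worst-case values

This subsection is not needed for Theorems 1 and 2. Let $\delta$ be the smallest distance between two distinct points of $\Lambda\cup\{0\}$, and set

$$\Gamma=\frac{\max\Lambda}{\delta},\qquad L=\log\Gamma.$$

Note that $\Gamma\ge n\ge2$ and $\Gamma\ge\kappa$.

For $\lambda,\mu\in\Lambda$ let $a(\lambda,\mu)=\log|1-\lambda/\mu|$ if $\mu\neq\lambda$, and let $a(\lambda,\lambda)=0$. For $\theta\in\mathbb R^\Lambda$ put

$$u_\theta(\lambda)=\sum_{\mu\in\Lambda}\theta_\mu\,a(\lambda,\mu).$$

We identify a set with its indicator vector, so that

$$u_X(\lambda)=-\log|\ell_\lambda^X|\quad(\lambda\in X),\qquad u_X(\lambda)=\log|Q_X(\lambda)|\quad(\lambda\notin X). \tag{8}$$

We have $a(\lambda,\mu)=\log|\mu-\lambda|-\log\mu$, provided the first term is read as $\log\lambda$ when $\mu=\lambda$. Both logarithms lie in $[\log\delta,\log\delta+L]$. The first is monotone in $\mu$ on each side of $\lambda$, and the second is monotone. Hence $|a|\le L$, and the total variation of $a(\lambda,\cdot)$ along $\Lambda$ is at most $5L$.

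The following lemma replaces fractional sets by sets. Its second part uses a bisection in the spirit of van der Corput's sequence.

**Lemma 4.**

1. *Let $\theta\in[0,1]^\Lambda$ have integer sum $s$. There is a set $S$ of $s$ eigenvalues which contains every $\lambda$ with $\theta_\lambda=1$ and satisfies $|u_S-u_\theta|\le5L$ on $\Lambda$.*
2. *Let $\sigma_1,\dots,\sigma_n$ be probability vectors on $\Lambda$ whose sum is the vector of ones. There is a list $\mu_0,\dots,\mu_{n-1}$ such that, on $\Lambda$,*
$$|u_{S_k}-u_{\sigma_1+\dots+\sigma_k}|\le5L\lceil\log_2n\rceil,\qquad 0\le k\le n.$$

*Proof.* For part 1, form the partial sums of $\theta$ in the increasing order of $\Lambda$. Put an eigenvalue in $S$ whenever the integer part of the partial sum increases. Then $|S|=s$, and $S$ contains every $\lambda$ with $\theta_\lambda=1$. The partial sums of $S-\theta$ lie in $(-1,0]$ and the last one vanishes. Summation by parts gives the bound.

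For part 2, let $\theta(t)$, $0\le t\le n$, be the piecewise linear function with $\theta(k)=\sigma_1+\dots+\sigma_k$. Split the ordered set $\Lambda$ into two intervals whose cardinalities differ by at most one, and repeat until only singletons remain. This takes $\lceil\log_2n\rceil$ levels. We call $\Lambda$ and the resulting intervals *blocks*.

For a block $B$ and $0\le s\le|B|$, choose $t$ such that $\theta(t)$ has mass $s$ on $B$. Let $\theta_B(s)$ be the restriction of $\theta(t)$ to $B$, extended by zero. Since the components of $\theta$ are nondecreasing, this vector does not depend on the choice of $t$, and

$$\|\theta_B(s)-\theta_B(s')\|_1=|s-s'|.$$

If $B$ is split into $B'$ and $B''$, let $\varphi_B(s)$ be the mass of $\theta_B(s)$ on $B'$. Both $\varphi_B(s)$ and $s-\varphi_B(s)$ are nondecreasing, and

$$\theta_B(s)=\theta_{B'}(\varphi_B(s))+\theta_{B''}(s-\varphi_B(s)).$$

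Given $k$, define integers $s_B\in[0,|B|]$ recursively by

$$s_\Lambda=k,\qquad s_{B'}=\lfloor\varphi_B(s_B)\rfloor,\qquad s_{B''}=\lceil s_B-\varphi_B(s_B)\rceil.$$

They are nondecreasing in $k$ and satisfy $s_{B'}+s_{B''}=s_B$. Hence the sets $S_k=\{\lambda:s_{\{\lambda\}}=1\}$ are nested and $|S_k|=k$, so they define a list.

By telescoping, $S_k-\theta(k)$ is the sum, over all blocks that are split, of the vectors

$$\theta_{B'}(s_{B'})+\theta_{B''}(s_{B''})-\theta_B(s_B).$$

Each such vector is supported in $B$, has sum zero and has $1$-norm at most $2$. Its contribution to $u_{S_k}(\lambda)-u_{\theta(k)}(\lambda)$ is therefore bounded in absolute value by the oscillation of $a(\lambda,\cdot)$ on $B$. The blocks of one level are disjoint intervals, so each level contributes at most $5L$. ■

We next decompose the spectrum into $n$ probability vectors, each with its own convergence rate. The use of equilibrium measures of shrinking sets comes from Buyarov and Rakhmanov [5] and Beckermann and Kuijlaars [2]. Here we need a version for a single matrix.

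**Lemma 5.** *There are probability vectors $\sigma_1,\dots,\sigma_n$ on $\Lambda$, whose sum is the vector of ones, and numbers $0\le h_1\le\dots\le h_n$ with the following properties.*

1. *For all $c_1,\dots,c_n\in[0,1]$ we have $\sum_ic_iu_{\sigma_i}\ge-\sum_ic_ih_i-CL$ on $\Lambda$.*
2. *The convex sequence $H_s=h_1+\dots+h_s$, with $H_0=0$, satisfies $|H_s+\log W_s|\le CL$ for $0\le s<n$.*

*Proof.* Consider the closed discs in $\mathbb C$ of radius $\delta/4$ centred at the eigenvalues. They are disjoint and do not contain $0$. For a nonempty $X\subset\Lambda$, let $\nu_X$ be the equilibrium measure of the union of the discs centred in $X$. It is a probability measure on their boundary circles. Let $g_X\ge0$ be the value at $0$ of the Green function of the complement, with pole at infinity.

We use two classical facts [16, Chapters 3 and 4]. First, $g_X$ does not decrease when $X$ shrinks. Second, by Frostman's theorem, $\int\log|z-\zeta|\,d\nu_X(\zeta)$ is everywhere at least the logarithm of the capacity of the union, with equality on the union. The excess at $z=0$ is $g_X$. Hence

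$$\int\log|1-\lambda/\zeta|\,d\nu_X(\zeta)\ge-g_X\quad(\lambda\in\Lambda),\qquad\text{with equality if }\lambda\in X. \tag{9}$$

Start from $X(0)=\Lambda$. At time $t$, deposit mass at unit rate according to $\nu_{X(t)}$, and remove an eigenvalue from $X(t)$ as soon as its circle has received mass $1$. The process has finitely many phases and stops at $t=n$, when every circle has mass $1$. Put

$$\tau_i=\int_{i-1}^i\nu_{X(t)}\,dt,\qquad h_i=\int_{i-1}^ig_{X(t)}\,dt,$$

and let $\sigma_i$ be the vector of the masses that $\tau_i$ gives to the circles. The $h_i$ are nondecreasing.

If a measure $\tau$ on the circles has masses $\theta\in[0,1]^\Lambda$, then

$$\Big|\int\log|1-\lambda/\zeta|\,d\tau(\zeta)-u_\theta(\lambda)\Big|\le CL,\qquad\lambda\in\Lambda. \tag{10}$$

Indeed, on the circle centred at $\mu\ne\lambda$ the integrand differs from $a(\lambda,\mu)$ by at most $\delta/(2|\mu-\lambda|)+\delta/(2\mu)$. By the definition of $\delta$, these bounds add up to at most $\frac32(1+\log n)$. On the circle centred at $\lambda$, the integrand has absolute value at most $\log(5\Gamma)$. This proves (10). Part 1 follows from (9) and (10) with $\tau=\sum_ic_i\tau_i$.

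For part 2, let $S$ be the set given by Lemma 4(1) for $\theta=\sigma_1+\dots+\sigma_s$. If $\lambda\notin S$, then $\theta_\lambda<1$, so $\lambda\in X(t)$ for all $t\le s$. Equality then holds in (9) at all these times, and (8) and (10) give $\log|Q_S(\lambda)|\le-H_s+CL$. Since $Q_S\in\pi_s$ vanishes on $S$, we obtain $\log W_s\le-H_s+CL$.

Conversely, let $X$ consist of $S$ and one more eigenvalue. By part 1,

$$u_X\ge u_\theta-6L\ge-H_s-CL.$$

By (5) and (8), $W_s\ge\omega(X)\ge n^{-1}e^{-H_s-CL}$. As $\log n\le L$, the proof is complete. ■

## 4. The attainable ratios $\|\epsilon_k\|_A/\|\epsilon_{k-1}\|_A$

We now fix $A$ and an integer $m$ with $1\le m<n$. A *CG curve* is a sequence $(\|\epsilon_0\|_A,\dots,\|\epsilon_m\|_A)$ produced by $A$ and some initial residual for which $\epsilon_m\neq0$. For positive sequences $f=(f_0,\dots,f_m)$ and $g=(g_0,\dots,g_m)$, define

$$d(f,g)=\max_{i,j}\frac{f_j/f_i}{g_j/g_i},\qquad D(f)=\inf\{d(f,g): g\text{ is a CG curve}\}.$$

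Thus $d(f,g)\le M$ means that the reductions of $f$ and $g$ between any two steps agree within the factor $M$. This factor does not accumulate from step to step.

### 4.1. Arbitrary spectra

Our first result determines $D(f)$ from the eigenvalues, up to a polynomial in $m$. Define

$$\Theta(f)=\min_{\mu_0,\dots,\mu_m}\ \max_{0\le i\le m}\ \min_{0\le k\le i}\ \max_{k\le j\le m}\ \frac{f_j}{f_i\,\omega_{kj}}, \tag{11}$$

where the first minimum is over all lists. The choice $k=i$ compares $f_j/f_i$ with the worst-case value for the eigenvalues $\mu_i,\dots,\mu_j$ alone. Smaller values of $k$ are allowed in order to account for plateaus of the curve.

**Theorem 1.** *For every SPD matrix with more than $m$ distinct eigenvalues and every positive sequence $f=(f_0,\dots,f_m)$,*

$$\frac{\Theta(f)}{2(m+1)^3}\le D(f)\le(m+1)\,\Theta(f).$$

*Proof.* We begin with the upper bound. Take a list attaining the minimum in (11), and choose the weights

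$$\sqrt{w_{\mu_l}}=\max_{l\le j\le m}f_j\,\big|\ell_{\mu_l}^{S_{j+1}}\big|,\qquad 0\le l\le m,$$

all other weights being zero. Then $V(S_{j+1})\le(j+1)/f_j^2$, and Lemma 1 gives $E_j\ge f_j^2/(m+1)$ for $0\le j\le m$.

Given $i$, let $k\le i$ attain the inner minimum in (11). For $l\ge k$, relation (4) gives

$$\sqrt{w_{\mu_l}}\,|Q_{S_k}(\mu_l)|=\max_{l\le j\le m}f_j\big|\ell_{\mu_l}^{S_{j+1}\setminus S_k}\big|\le\max_{k\le j\le m}\frac{f_j}{\omega_{kj}}\le\Theta(f)f_i.$$

Therefore $E_i\le E_k\le U(S_k)\le(m+1)\Theta(f)^2f_i^2$. The two estimates show that the CG curve $g_i=\sqrt{E_i}$ satisfies $d(f,g)\le(m+1)\Theta(f)$.

For the lower bound, note that $\Theta(f)\le d(f,g)\,\Theta(g)$. It is thus enough to prove $\Theta(g)\le2(m+1)^3$ for every CG curve $g_i=\sqrt{E_i}$.

The numbers $E_0,\dots,E_m$ depend only on the $2m+1$ moments $\sum_\lambda w_\lambda\lambda^i$, $0\le i\le2m$. By Carathéodory's theorem for cones, these are also the moments of nonnegative weights supported on at most $2m+1$ eigenvalues. Since $E_m>0$, we may assume

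$$m+1\le n_0\le2m+1. \tag{12}$$

Take the random list of Lemma 3 with $s=0$, and set

$$R_1=\sum_{k=0}^m\lambda_{S_k}\sqrt{U(S_k)Y(S_{k+1})},\qquad R_2=\Big(\sum_{j=0}^mE_jV(S_{j+1})\Big)^{1/2}.$$

Lemma 2 and (6) give the expectations

$$\mathbb E\big[\lambda_{S_k}^2U(S_k)\big]=(k+1)\frac{Z_{k+1}^{(0)}}{Z_k^{(0)}},\qquad \mathbb E\,Y(S_{k+1})=(n_0-k)\frac{Z_k^{(0)}}{Z_{k+1}^{(0)}},\qquad \mathbb E\,V(S_{j+1})=\frac{n_0-j}{E_j}.$$

By the Cauchy–Schwarz inequality and (12),

$$\mathbb ER_1\le\sum_{k=0}^m\sqrt{(k+1)(n_0-k)}\le(m+1)^2,\qquad \mathbb ER_2\le2(m+1).$$

Since $\mathbb E\sqrt{R_1R_2}\le\sqrt{\mathbb ER_1\,\mathbb ER_2}$, some list satisfies $R_1R_2\le2(m+1)^3$. We fix such a list.

Let $P_i\in\pi_i$ be the CG polynomial, so that $\|P_i\|_w=g_i$. Write it in Newton form,

$$P_i=\sum_{k=0}^i\alpha_kQ_{S_k}.$$

Evaluation at $0$ shows that $\sum_k\alpha_k=1$. The formula for divided differences gives

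$$|\alpha_k|=\lambda_{S_k}\bigg|\sum_{\lambda\in S_{k+1}}\frac{P_i(\lambda)}{\prod_{\mu\in S_{k+1}\setminus\{\lambda\}}(\lambda-\mu)}\bigg|\le\lambda_{S_k}\,g_i\sqrt{Y(S_{k+1})}.$$

Consequently

$$\min_{k\le i}\sqrt{U(S_k)}\le\sum_{k=0}^i|\alpha_k|\sqrt{U(S_k)}\le R_1g_i.$$

Let $k$ attain this minimum. For $k\le j\le m$, Lemma 1 yields

$$\frac{g_j}{\omega_{kj}}\le\sqrt{U(S_k)}\,\sqrt{E_jV(S_{j+1})}\le R_1R_2\,g_i.$$

Hence $\Theta(g)\le2(m+1)^3$. ■

A simpler quantity is obtained by taking $k=i$ in (11) and omitting the trivial terms $j=i$:

$$\Theta_0(f)=\min_{\mu_0,\dots,\mu_m}\ \max_{0\le k<j\le m}\frac{f_j}{f_k\,\omega_{kj}}.$$

It gives a criterion for prescribing all the ratios exactly. The weights used for this purpose are of the kind that appears in the bidiagonal coordinates of Leite, Saldanha and Tomei [12, Proposition 3.6].

**Theorem 2.** *Let $f=(f_0,\dots,f_m)$ be a positive sequence.*

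1. *If $\Theta_0(f)\le1/(2\sqrt m)$, then $f$ is a CG curve.*
2. *If $f$ is a CG curve, then $\Theta_0(f)\le2(m+1)^3\kappa$.*
3. *For no $\alpha<1$ does a bound $\Theta_0(f)\le c(m)\kappa^\alpha$ hold for all $m$, all SPD matrices and all their CG curves.*

*Proof.* For part 1, take a list attaining $\Theta_0(f)$. For $t=(t_0,\dots,t_m)\in[\frac12,2]^{m+1}$ set

$$w_{\mu_l}=\frac{t_lf_l^2}{Q_{S_l}(\mu_l)^2},\qquad0\le l\le m,$$

all other weights being zero. By (4) and the inequality $2m\Theta_0(f)^2\le\frac12$,

$$U(S_k)=\sum_{l\ge k}t_lf_l^2\big(\ell_{\mu_l}^{\{\mu_k,\dots,\mu_l\}}\big)^2\le f_k^2\Big(t_k+\frac12\Big),$$

$$V(S_{k+1})=\sum_{l\le k}\frac{\big(\ell_{\mu_l}^{\{\mu_l,\dots,\mu_k\}}\big)^2}{t_lf_l^2}\le\frac1{f_k^2}\Big(\frac1{t_k}+\frac12\Big).$$

The function $E_k-f_k^2$ is continuous in $t$ by (6). By Lemma 1, it is nonpositive on the face $t_k=\frac12$ and nonnegative on the face $t_k=2$. The Poincaré–Miranda theorem [11] states that $m+1$ continuous functions with these signs on opposite faces of the cube have a common zero. This proves part 1.

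For part 2, let $f_k=\sqrt{E_k}$ and assume (12) as before. Take the random list of Lemma 3, now with $s=1$. The Cauchy–Schwarz inequality, Lemma 2, (6) and (7) give

$$\mathbb E\sqrt{U(S_k)}\le\frac{\sqrt{(k+1)Z^{(0)}_{k+1}Z_k^{(0)}}}{Z_k^{(1)}}\le\sqrt{\kappa(k+1)E_k},$$

$$\mathbb E\sqrt{V(S_{j+1})}\le\frac{\sqrt{(n_0-j)Z_j^{(2)}Z_{j+1}^{(2)}}}{Z_{j+1}^{(1)}}\le\sqrt{\frac{\kappa(n_0-j)}{E_j}}.$$

The sums $R_1'=\sum_{k=0}^m\sqrt{U(S_k)/E_k}$ and $R_2'=\sum_{j=0}^m\sqrt{E_jV(S_{j+1})}$ therefore satisfy $\mathbb ER_1'\,\mathbb ER_2'\le2(m+1)^3\kappa$. As in the proof of Theorem 1, some list satisfies $R_1'R_2'\le2(m+1)^3\kappa$. For this list, Lemma 1 gives $f_j/(f_k\omega_{kj})\le R_1'R_2'$.

For part 3, fix an integer $p\ge1$ and let $\beta\to0^+$. Take the $p$ small eigenvalues $1,\dots,p$ and the large eigenvalues

$$\beta^{-(p+1)}(1+i\beta),\qquad 0\le i\le p(p+1).$$

Let $m=n-1=p(p+2)$. The numbers $\ell_\lambda^\Lambda$ stay bounded. This is clear for a small $\lambda$. For a large $\lambda$, the small eigenvalues contribute a factor $O(\beta^{p(p+1)})$ and the other large ones a factor $O(\beta^{-p(p+1)})$.

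By (5), there is thus a CG curve with $f_m/f_0\ge c$, where $c>0$ depends only on $p$. By monotonicity, $f_j/f_k\ge c$ for all $k<j$. Every list of length $m+1=n$ contains $p+1$ consecutive large eigenvalues, and for these $\omega=O(\beta^p)$. Since $\kappa\sim\beta^{-(p+1)}$, we obtain $\Theta_0(f)\ge c'\kappa^{p/(p+1)}$ with $c'>0$ depending only on $p$. It remains to choose $p$ with $p/(p+1)>\alpha$. ■

Part 3 shows that the minimum over $k$ in (11) cannot be dropped from a result that is independent of the spectrum.

### 4.2. A majorization law

We now eliminate the lists, at the price of factors depending on $\Gamma$. The first step extends the worst-case bound to an arbitrary set of iterations. A *run* of a set of integers is a maximal subset of consecutive integers.

**Theorem 3.** *Let $f$ be a CG curve and let $I\subset\{1,\dots,m\}$ have $\rho\ge1$ runs. Then*

$$\prod_{k\in I}\frac{f_k}{f_{k-1}}\le\Gamma^{7\rho}\,W_{|I|}.$$

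*Proof.* Let $X$ and $X'$ be disjoint nonempty subsets of $\Lambda$. The partial fraction expansion

$$\frac1{Q_{X'}(t)}=\sum_{\mu\in X'}\frac{\ell_\mu^{X'}}{1-t/\mu}$$

gives $|Q_{X'}(\lambda)|^{-1}\le\Gamma/\omega(X')$ for $\lambda\in X$. By (4),

$$\sum_{\lambda\in X}|\ell_\lambda^{X\cup X'}|\le\frac{\Gamma}{\omega(X)\omega(X')}.$$

Exchanging $X$ and $X'$ and adding, we get

$$\omega(X)\,\omega(X')\le2\Gamma\,\omega(X\cup X'). \tag{13}$$

Take a list attaining $\Theta_0(f)$. To a run $\{k+1,\dots,j\}$ of $I$ associate the set $\{\mu_k,\dots,\mu_j\}$. These $\rho$ sets are disjoint, and their union has $|I|+\rho$ elements. By Theorem 2(2), (13) and (5), the product of the ratios is at most

$$\big(2(m+1)^3\kappa\big)^\rho\,(2\Gamma)^{\rho-1}\,W_{|I|+\rho-1}.$$

The result follows because $W_s$ is nonincreasing and each of $2$, $m+1$ and $\kappa$ is at most $\Gamma$. ■

For a positive sequence $f$ define

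$$\Psi(f)=\max_{I\subset\{1,\dots,m\}}\frac1{W_{|I|}}\prod_{k\in I}\frac{f_k}{f_{k-1}}.$$

The empty set shows that $\Psi(f)\ge1$. Equality means that, for each $s$, the product of the $s$ largest ratios is at most $W_s$. The next theorem shows that these $m$ inequalities describe the CG curves, up to the stated factors.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every SPD matrix with $n>m$ distinct eigenvalues.*

1. *For every CG curve $f$ there is a positive sequence $g$ with $\Psi(g)=1$ and $d(f,g)\le\Gamma^C$.*
2. *Every positive sequence $f$ satisfies $D(f)\le\Psi(f)\,\Gamma^{C\log n}$.*

*Proof.* Put $y_k=\log(f_{k-1}/f_k)$ and $G_s=-\log W_s$. Let $\sigma_i$, $h_i$ and $H_s$ be as in Lemma 5, and fix $\Delta=CL>0$ such that $|G_s-H_s|\le\Delta$. In each part we construct a vector $z\in\mathbb R^m$, and $\Phi_s$ denotes the sum of its $s$ smallest entries.

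For part 1 we use the classical taut string construction. Let $2\eta=7L+3\Delta$. Minimize $\sum_kz_k^2$, where

$$z_k=y_k+\xi_k-\xi_{k-1},$$

over all $\xi\in[-\eta,\eta]^{m+1}$ with $\xi_0=-\eta$ and $\xi_m=\eta$. For $0<k<m$, the derivative with respect to $\xi_k$ is $2(z_k-z_{k+1})$. At the minimum we therefore have $\xi_k=\eta$ if $z_k<z_{k+1}$, and $\xi_k=-\eta$ if $z_k>z_{k+1}$.

Let $I=\{k:z_k\le c\}$ be a nonempty sublevel set with $\rho$ runs. Each run $\{k+1,\dots,j\}$ has $\xi_k=-\eta$ and $\xi_j=\eta$. By Theorem 3,

$$\Phi_{|I|}=\sum_{k\in I}y_k+2\eta\rho\ge G_{|I|}+3\Delta\rho\ge H_{|I|}+2\Delta.$$

Let $s_1<s_2<\dots$ be the cardinalities of these sublevel sets, the last of which is $m$. Between two consecutive ones, $\Phi_s$ is affine and $H_s$ is convex. Hence

$$\Phi_s\ge H_s+2\Delta\ge G_s,\qquad s_1\le s\le m.$$

For $1\le s<s_1$, let $j=\lfloor s_1/s\rfloor$ and $\gamma=js/s_1\in(\frac12,1]$. The polynomial characterization in (5) gives $W_{js}\le W_s^j$. Moreover $\Phi_s=s\Phi_{s_1}/s_1$. Using the convexity of $H$ and $H_0=0$, we find

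$$jG_s\le G_{js}\le H_{js}+\Delta\le\gamma(H_{s_1}+2\Delta)\le\gamma\Phi_{s_1}=j\Phi_s.$$

Thus $\Phi_s\ge G_s$ for every $s$. The sequence $g_k=f_ke^{-\xi_k}$ has ratios $e^{-z_k}$, so $\Psi(g)=1$. Finally $d(f,g)\le e^{2\eta}\le\Gamma^C$.

For part 2, put $\Delta'=\Delta+\log\Psi(f)$. The sum of any $s$ entries of $y$ is at least $H_s-\Delta'$. Choose $c$ such that $z_k=\max(y_k,c)$ satisfies

$$\sum_{k=1}^m(z_k-y_k)=\Delta',$$

and let $s_1\ge1$ be the number of indices with $y_k\le c$. For $s\ge s_1$, the number $\Phi_s$ is the sum of the $s$ smallest entries of $y$ plus $\Delta'$, so $\Phi_s\ge H_s$. For $s<s_1$, convexity gives $\Phi_s=s\Phi_{s_1}/s_1\ge H_s$.

So for every $s$, the sum of the $s$ smallest entries of $z$ is at least that of $h=(h_1,\dots,h_m)^T$. By the Hardy–Littlewood–Pólya theorem in its form for weak majorization [14, Chapters 2 and 5], there is a doubly stochastic matrix $M$ with $z\ge Mh$ componentwise. Define

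$$\sigma_l'=\sum_{i=1}^mM_{li}\sigma_i\quad(l\le m),\qquad\sigma_l'=\sigma_l\quad(l>m).$$

These are probability vectors whose sum is the vector of ones. Take the list that Lemma 4(2) associates with them.

Let $0\le k\le j\le m$ and $c_i=\sum_{k<l\le j}M_{li}\in[0,1]$. Then

$$\sum_{k<l\le j}\sigma_l'=\sum_{i=1}^mc_i\sigma_i,\qquad\sum_{i=1}^mc_ih_i\le\sum_{k<l\le j}z_l\le\log\frac{f_k}{f_j}+\Delta'.$$

For $\lambda\in X=\{\mu_k,\dots,\mu_j\}$, relation (8) and Lemmas 4(2) and 5(1) now give

$$-\log|\ell_\lambda^X|=u_{S_j}(\lambda)-u_{S_k}(\lambda)+a(\lambda,\mu_j)\ge-\log\frac{f_k}{f_j}-\Delta'-CL\log n.$$

Summing $|\ell_\lambda^X|$ over the at most $n$ elements of $X$, we obtain

$$\frac{f_j}{f_k\,\omega_{kj}}\le\Psi(f)\,\Gamma^{C\log n}.$$

The choice $k=i$ in (11) gives the same bound for $\Theta(f)$, and Theorem 1 completes the proof. ■

These factors disappear on the scale used in [2, 3], and the description becomes exact.

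**Corollary 1.** *Let $A_n$ be SPD matrices with $n$ distinct eigenvalues and $\log\Gamma(A_n)=o(n/\log n)$. Let $0<t_*<1$, and assume that $-n^{-1}\log W_{\lfloor tn\rfloor}(A_n)$ converges uniformly on $[0,t_*]$ to a continuous function $G$. For a continuous function $F$ on $[0,t_*]$ with $F(0)=0$, the following statements are equivalent.*

1. *There are initial residuals for the matrices $A_n$ such that, uniformly on $[0,t_*]$,*
$$\frac1n\log\frac{\|\epsilon_0\|_{A_n}}{\|\epsilon_{\lfloor tn\rfloor}\|_{A_n}}\longrightarrow F(t).$$
2. *For every finite family of disjoint intervals $[t_i,t_i']\subset[0,t_*]$,*
$$\sum_i\big(F(t_i')-F(t_i)\big)\ge G\Big(\sum_i(t_i'-t_i)\Big).$$

*Proof.* Let $m=\lfloor t_*n\rfloor$. Assume statement 1. Apply Theorem 3 to the set of integers $k$ such that $\lfloor t_in\rfloor<k\le\lfloor t_i'n\rfloor$ for some $i$. The number of runs is bounded and $\log\Gamma=o(n)$, so statement 2 follows in the limit.

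Conversely, assume statement 2 and put $f_k=\exp(-nF(k/n))$. To each run $\{k+1,\dots,j\}$ of a set $I$ associate the interval $[k/n,j/n]$. These intervals are disjoint, so

$$\prod_{k\in I}\frac{f_k}{f_{k-1}}\le e^{-nG(|I|/n)}.$$

Hence $\log\Psi(f)=o(n)$, and Theorem 4(2) gives $\log D(f)=o(n)$. Statement 1 follows from the uniform continuity of $F$. ■

**Remarks:**

1. If $F$ is absolutely continuous, the condition of Corollary 1 says that $\int_JF'\ge G(|J|)$ for every measurable set $J\subset[0,t_*]$. The attainable rates $F'$ thus form a convex set which is invariant under rearrangement.

2. By Lemma 5, $G$ is convex. Hence the functions $G(t)$, $tG(t_*)/t_*$ and $G(t_*)-G(t_*-t)$ are all attainable, and all reach the worst-case value at $t_*$. For the eigenvalues $1,\dots,n$ we have $\Gamma=n$ and, by [2],
$$G(t)=\tfrac12\big((1+t)\log(1+t)+(1-t)\log(1-t)\big).$$
For these matrices CG can therefore accelerate, keep a constant rate, or slow down throughout $[0,t_*]$, with the same final error on the exponential scale.

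3. A power of $\Gamma$ is necessary in Theorem 4(1). Take $\Lambda=\{1,1+\delta,2,2+\delta\}$ with $\delta$ small, and $m=3$. Every subset with three or four elements has $\omega$ of order $\delta$. Apply Theorem 2(1) with the list $1,\,2,\,1+\delta,\,2+\delta$. It shows that $c,\,c\delta,\,c$ are the ratios of a CG curve $f$, for a small absolute constant $c$. Since $W_2=O(\delta)$, the first and third ratios show that $d(f,g)$ is at least of order $\sqrt\Gamma$ whenever $\Psi(g)=1$.

## 5. Conclusion

Identity (2) evaluates one ratio of error norms for one initial residual. We have described the joint range of these ratios for a given matrix. For an arbitrary spectrum, it is determined within a polynomial in the number of steps by the worst-case values of consecutive parts of a list of eigenvalues. Up to factors depending on the separation of the eigenvalues, it is determined by the worst-case values $W_s$ alone, through a majorization condition that is exact in the limit of Corollary 1.

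For finite $m$ these descriptions hold up to the stated factors. We do not know the best powers of $m+1$ in Theorem 1, nor whether $\Gamma^{C\log n}$ can be replaced by $\Gamma^C$ in Theorem 4(2).
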